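\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Limits of Cumulant Approximations to von Neumann Entropy\\ over Bures-Hall Random States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the distribution of von Neumann entropy over the Bures-Hall ensemble can be recovered from its cumulants. The third cumulant was recently used to improve the Gaussian approximation by one term of the Gram-Charlier series. We determine how far this improvement continues, in Kolmogorov distance, for subsystem dimensions $m\le n$ tending to infinity with $m/n\to c\in(0,1]$. Among truncations using at most $(n\ln m/100)^2$ cumulants, the smallest error is $\exp(-(1+o(1))(2-c)^2m^2/(16\ln^2m))$. It is attained with $(1+o(1))(2-c)^2m^2/(8\ln^2m)$ cumulants, and further terms make the error exponentially large. The series converges in the end, but its last truncation with error above one has order $m^{(2+o(1))\ln m/(c(2-c))}$. We also find the exact error exponent of the best polynomial correction to the Gaussian density with degree proportional to $m^2/\ln^2m$. The key is a sharp bound on the moment generating function at complex arguments.
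\end{abstract}

\section{Introduction}
This work concerns the reconstruction of the distribution of entanglement from its cumulants for random states from the Bures-Hall ensemble~\cite{Hall,SZ}. The mean~\cite{SK,WeiA}, the variance~\cite{WeiV}, and the third cumulant~\cite{WHW} of von Neumann entropy over this ensemble are known in closed form. Wei, Huang, and Wei~\cite{WHW} used the third cumulant to correct the Gaussian approximation and observed a better fit to simulations. We prove lower bounds, with matching upper bounds, on the error that remains when further corrections are added.

The ensemble is defined as follows. For subsystem dimensions $m\le n$, put
\begin{equation}
\alpha=n-m-\tfrac12,\qquad d=mn-\tfrac12m^2 .
\end{equation}
The eigenvalues $\lambda_i\ge0$ of the reduced density matrix have joint density proportional to
\begin{equation}\label{eq:BH}
\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_{i=1}^m\lambda_i^{\alpha},
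\end{equation}
and the von Neumann entropy is $S=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln m]$. We write $\kappa_k$ for its cumulants, $\sigma=\sqrt{\kappa_2}$, and $X=(S-\kappa_1)/\sigma$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\He_k$ be the monic Hermite polynomials for the weight $\phi$. The Gram-Charlier approximation of order $K$ to the density of $X$ is
\begin{equation}\label{eq:GC}
f_K(x)=\phi(x)\sum_{k=0}^K\frac{\E[\He_k(X)]}{k!}\,\He_k(x).
\end{equation}
It is determined by the first $K$ cumulants. The case
\begin{equation}
f_3(x)=\phi(x)\Big(1+\frac{\kappa_3}{6\kappa_2^{3/2}}(x^3-3x)\Big)
\end{equation}
is the approximation of~\cite{WHW}.

The prospect of better approximations is a stated reason for computing higher cumulants. Over the Hilbert-Schmidt ensemble, $f_3$ and $f_4$ were examined numerically in~\cite{WeiS,HWC}, and cumulants of every order can be generated by the method of~\cite{HW}. Steps towards such a method for the Bures-Hall ensemble are taken in~\cite{WHW26,HWWF}. These works give no error bounds for~\eqref{eq:GC}, and we know of none, for either ensemble, in which the order grows with the dimensions. Cram\'er's criterion~\cite{Cramer} gives convergence of the series for a fixed distribution with light tails, but it does not say how many terms are needed. The Gram-Charlier, Gauss-Hermite, and Edgeworth series are compared on examples in~\cite{BM}, and optimal truncation of the last is discussed in~\cite{SJH}.

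We find that the attainable accuracy is limited by states with one anomalously large eigenvalue. The role of such states in the lower tail of the entropy was discovered by Nadal, Majumdar, and Vergassola~\cite{NMV}, through a Coulomb gas analysis of the Hilbert-Schmidt ensemble. Here they force the series to turn around at an order proportional to $m^2/\ln^2m$. Nearly separable states then delay its convergence until an order that exceeds every power of $m$.

Section~\ref{sec:2} states the results and the three estimates on which they rest. Section~\ref{sec:3} contains the proofs. Two auxiliary facts are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Main Results and New Challenges at Growing Order}\label{sec:2}
\subsection{Exact error exponents and optimal truncation}
All asymptotic statements refer to the regime
\begin{equation}\label{eq:lim}
m\le n,\qquad n\to\infty,\qquad m/n\to c\in(0,1].
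\end{equation}
In terms of the polygamma functions $\psi_k$, the known mean and variance~\cite{SK,WeiA,WeiV} are
\begin{align}
\kappa_1&=\psi_0(d+1)-\psi_0\big(n+\tfrac12\big)=\ln\frac dn+O(n^{-2}),\label{eq:k1}\\
\kappa_2&=-\psi_1(d+1)+\frac{4n^2+2d+1}{4n(d+1)}\,\psi_1\big(n+\tfrac12\big)=\frac{1+o(1)}{2n^2}.\label{eq:k2}
\end{align}
The scale of the problem is
\begin{equation}
L=\frac{\sigma d}{\ln m},\qquad L^2=(1+o(1))\frac{(2-c)^2m^2}{8\ln^2m}.
\end{equation}
We measure errors in Kolmogorov distance, and define
\begin{equation}
\Delta_K=\sup_x\Big|\Prob(X\le x)-\int_{-\infty}^xf_K\Big|,\qquad
\Delta_K^*=\inf_p\,\sup_x\Big|\Prob(X\le x)-\int_{-\infty}^x\phi\,p\Big|.
\end{equation}
The infimum is over real polynomials $p$ of degree at most $K$ with $\int\phi p=1$. Thus $\Delta_K^*\le\Delta_K$, and $\Delta_K^*$ is nonincreasing in $K$.

\begin{prop}\label{p:1}
In the regime~\eqref{eq:lim}, let $K/L^2\to s\in(0,\infty)$. Then
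\begin{align}
\frac{\ln\Delta_K}{L^2}&\to J(s)=\frac s2\ln\frac s\e,\label{eq:J}\\
\frac{\ln\Delta_K^*}{L^2}&\to J^*(s)=-s\operatorname{arsinh}\frac1{\sqrt{2s}}-\frac{\sqrt{1+2s}-1}{2}.\label{eq:Js}
\end{align}
\end{prop}

The polynomial in $\Delta_K^*$ may depend on the whole distribution of $S$, so~\eqref{eq:Js} limits every polynomial correction, however its coefficients are chosen. For example, the Edgeworth approximation built from $K\sim sL^2$ cumulants has degree at most $3K$. Its error is therefore at least $\exp((J^*(3s)-o(1))L^2)$.

The function $J$ has its minimum $-1/2$ at $s=1$ and is positive for $s>\e$. The resulting barrier holds over a wider range of orders.

\begin{prop}\label{p:2}
In the regime~\eqref{eq:lim}, let $K_1=(n\ln m/100)^2$. Then
\begin{equation}
\min_{0\le K\le K_1}\Delta_K=\exp\Big(-(1+o(1))\frac{(2-c)^2m^2}{16\ln^2m}\Big),
\end{equation}
and every minimizing order is $(1+o(1))L^2$. For each $\epsilon>0$ there is $\beta>0$ such that, for large $n$, one has $\Delta_K\ge\e^{\beta K}$ whenever $(\e+\epsilon)L^2\le K\le K_1$.
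\end{prop}

The last result locates the order at which the series finally settles.

\begin{prop}\label{p:3}
In the regime~\eqref{eq:lim}, for large $n$ there is a largest order $K_*$ with $\Delta_{K_*}>1$, and
\begin{equation}
\frac{\ln K_*}{\ln^2m}\to\frac{2}{c(2-c)}.
\end{equation}
Moreover, $\sup\{\Delta_K:K\ge K_*^{1+\epsilon}\}\to0$ for each $\epsilon>0$.
\end{prop}

Proposition~\ref{p:1} is proved in Section~\ref{sec:exp}, and Propositions~\ref{p:2} and~\ref{p:3} in Section~\ref{sec:late}.

For equal dimensions, the error reaches $\exp(-(1+o(1))m^2/(16\ln^2m))$ after about $m^2/(8\ln^2m)$ terms, and it can still exceed one after $m^{(2-o(1))\ln m}$ terms. These results are on the logarithmic scale and come with no rate for the $o(1)$ terms. They do not give the size of the error at a fixed order. Between $K_1$ and $K_*$, they do not exclude individual orders at which the error is small.

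\subsection{New estimates for the generating function}
It is convenient to use $Y=-X$, which has the same errors $\Delta_K$ and $\Delta_K^*$. Put $h_k=\He_k/\sqrt{k!}$ and
\begin{equation}
M(t)=\E\,\e^{tY},\qquad G(t)=\e^{-t^2/2}M(t)=\sum_{k\ge0}a_kt^k,\qquad \hat a_k=\sqrt{k!}\,a_k=\E\,h_k(Y).
\end{equation}
We write $F$ for the distribution function of $Y$ and
\begin{equation}\label{eq:FK}
F_K=\Phi-\phi\sum_{k=1}^Ka_k\He_{k-1},\qquad\text{so that}\qquad\Delta_K=\|F-F_K\|_\infty .
\end{equation}
We also put $N=\ln^2m/(4\sigma^2)\sim\frac12n^2\ln^2m$, so that $Y^2/4\le N$. Positive constants $C$ and $\beta$ may change from line to line and may depend on fixed parameters, but not on $m$ or $n$. Inequalities are asserted for large $n$.

The difficulty is that $\hat a_k$ is an oscillatory integral, which is exponentially small near the optimal order. Cumulants of fixed order do not control this cancellation, and neither do logarithmic tail estimates. It is captured by the following bound, in which the exact variance must cancel the factor $\e^{-t^2/2}$ in every complex direction.

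\begin{lemma}\label{l:1}
For fixed $R>0$ and $\epsilon\in(0,1)$, one has $|G(t)|\le\e^{o(L^2)}$ uniformly over $|t|\le RL$, $\re t\le(1-\epsilon)L$.
\end{lemma}

The second lemma treats high frequencies. The third supplies the rare states responsible for the lower bounds.

\begin{lemma}\label{l:2}
(a) There is $R_0$ such that $|M(\ii\xi)|\le(L/|\xi|)^{L^2}$ for real $\xi$ with $|\xi|\ge R_0L$.

(b) For each $\epsilon>0$ there is $\beta>0$ such that $|\hat a_k|\le k^{-\beta n^2}$ whenever $\ln k\ge2(1+\epsilon)N/d$.
\end{lemma}

\begin{lemma}\label{l:3}
(a) For fixed $y>1$ and $\eta>0$, one has $\Prob(|Y-yL|\le\eta L)\ge\exp((\frac12-y-o(1))L^2)$.

(b) One has $\Prob(Y\ge y)\ge\e^{-4Ly}$ for $L\le y\le\ln m/(3\sigma)$.

(c) One has $\Prob(S\le\sigma\delta)\ge\e^{-Cn^2\ln n}\delta^d$ for $\exp(-\ln^3m)\le\delta\le1$.
\end{lemma}

Our proofs use convexity, a standard tool for log-gases~\cite{AGZ}, and complex changes of variables of the kind used by Johansson~\cite{Joh} to bound characteristic functions. The limiting spectral density is never computed.

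Three classical facts will be used. The first is Cram\'er's inequality $|h_k(x)|\le2\e^{x^2/4}$~\cite[22.14.17]{AS}. The second is that the zeros of $h_k$ lie in $(-2\sqrt k,2\sqrt k)$~\cite{Szego}. The third is a consequence of the two-constants theorem~\cite{Ransford}. Fix a bounded convex domain $\Omega\subset\mathbb C$, a compact set $E\subset\Omega$, and a closed segment $I\subset\Omega$ of positive length. If $\chi_n$ are holomorphic with $|\chi_n|\le\e^{o(L^2)}$ on $\Omega$, then
\begin{equation}\label{eq:two}
\max_E|\chi_n|\ge\e^{-o(L^2)}\quad\Longrightarrow\quad\max_I|\chi_n|\ge\e^{-o(L^2)},
\end{equation}
because the harmonic measure of $I$ in $\Omega\setminus I$ is bounded below on $E\setminus I$.

\section{Calculation of Error Exponents}\label{sec:3}
\subsection{Conversion to a log-concave ensemble}
The unconstrained ensemble has density
\begin{equation}\label{eq:un}
\frac1{Z_m}\prod_{i<j}\frac{(x_i-x_j)^2}{x_i+x_j}\prod_{i=1}^mx_i^\alpha\e^{-x_i},\qquad
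Z_m=\frac{\pi^{m/2}}{2^{m(m+2\alpha)}}\prod_{i=1}^m\frac{\Gamma(i+1)\Gamma(i+2\alpha+1)}{\Gamma(i+\alpha+\frac12)},
\end{equation}
on $(0,\infty)^m$. Its trace $\theta=\sum_ix_i$ has the gamma distribution with shape $d$. The trace is independent of $\lambda=x/\theta$, which has the law~\eqref{eq:BH}; see~\cite{WeiA,WHW}.

The variables $u_i=\sqrt{x_i/n}$ have density proportional to $\e^{-H}$, where
\begin{equation}
H=n\sum_iu_i^2-2(n-m)\sum_i\ln u_i+\sum_{i<j}W(u_i,u_j),\qquad \e^{W(u,u')}=\frac1{(u-u')^2}+\frac1{(u+u')^2}.
\end{equation}
For a function $v$, let $V=(v(u_1),\dots,v(u_m))$ and
\[
A_\pm=\frac{v(u)\pm v(u')}{u\pm u'},\qquad \pi_\pm=\frac{\e^{-W(u,u')}}{(u\pm u')^2}.
\]
Then $\pi_-+\pi_+=1$ and $\pi_-\ge\frac12$. The first two derivatives of $W$ in the direction $(v(u),v(u'))$ are
\begin{equation}\label{eq:W}
\begin{aligned}
W'[v]&=-2(\pi_-A_-+\pi_+A_+),\\
W''[v]&=2(\pi_-A_-^2+\pi_+A_+^2)+4\pi_-\pi_+(A_--A_+)^2 .
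\end{aligned}
\end{equation}
In particular, the Hessian satisfies $H''\ge2n$ on the convex chamber $0<u_1<\dots<u_m$. All our observables are symmetric, so we may restrict to this chamber when using convexity.

Let $g(u)=u^2(\ln u^2-1)$. The entropy is related to the linear statistic
\begin{equation}\label{eq:T}
T=d+n\sum_ig(u_i)=\theta\big(\sigma Y+O(n^{-2})\big)+\big(\theta\ln(\theta/d)-\theta+d\big),
\end{equation}
where we used~\eqref{eq:k1}. The last bracket lies between $0$ and $(\theta-d)^2/d$. By independence,
\begin{equation}\label{eq:Tmom}
\E T=O(1),\qquad\Var T=(1+o(1))\sigma^2d^2 .
\end{equation}

Since $g''(u)=4\ln u+4$ is unbounded, we truncate it. With $\zeta=\ln^{-2}m$, define $\bar g$ by
\[
\bar g(0)=\bar g'(0)=0,\qquad \bar g''(u)=g''\big(\min\{\max\{u,\zeta\},\sqrt m\}\big),
\]
and put $\bar T=d+n\sum_i\bar g(u_i)$. Integration gives
\begin{equation}\label{eq:gbar}
|\bar g(u)-g(u)|\le4\zeta u+m^{-1}u^4\,\mathbf 1_{u>\sqrt m},\qquad \bar g'(u)^2\le C(1+u^3).
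\end{equation}
Also $\bar g'\to g'$ locally uniformly on $[0,\infty)$.

Fix $R$ and $\epsilon$ as in Lemma~\ref{l:1}, and call $\tau$ admissible if $-R\le\tau\ln m\le1-\epsilon$. Since $-C\ln\ln m\le\bar g''\le2\ln m+4$, admissible values satisfy
\begin{equation}\label{eq:conv}
2-\tau\bar g''(u)\ge\epsilon,\qquad 2u-\tau\bar g'(u)\ge\epsilon u .
\end{equation}
Let $\Prob_\tau$ have density proportional to $\e^{-H_\tau}$, where $H_\tau=H-\tau\bar T$. By~\eqref{eq:conv} it is log-concave on the chamber. This threshold for convexity is the origin of the scale $L$.

For locally Lipschitz $v$ with $v(0)=0$ and $v'$ of polynomial growth, integration by parts gives
\begin{equation}\label{eq:ibp}
\E_\tau[V\cdot\nabla H_\tau]=\E_\tau\sum_iv'(u_i).
\end{equation}
Take $v=u^3$, for which $A_\pm\le2(u^2+u'^2)$. Then \eqref{eq:W} and~\eqref{eq:conv} give $\epsilon n\,\E_\tau\sum u_i^4\le Cn\,\E_\tau\sum u_i^2$. By the Cauchy-Schwarz inequality, the measure $\mu_n=n^{-1}\sum_i\delta_{u_i}$ satisfies
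\begin{equation}\label{eq:four}
\E_\tau\int u^4\dd\mu_n\le C .
\end{equation}
Next take $\tau=0$ and $v(u)=|I\cap(0,u)|$ for an interval $I$. Here $A_\pm\ge0$, and $A_-=1$ on $I\times I$. Hence the expected number of pairs of points in $I$ is at most $2n|I|\,\E\sum u_i\le Cn^2|I|$.

It suffices to prove Lemma~\ref{l:1} along a subsequence of any given subsequence. By~\eqref{eq:four}, we may thus assume that $\E\mu_n$ converges weakly to a measure $\mu$. This measure has mass $c$ and a finite fourth moment, and the pair count gives
\begin{equation}\label{eq:hol}
\mu(I)\le C|I|^{1/2}\quad\text{for every interval }I\subset[0,\infty).
\end{equation}
Since $H''\ge2n$, a $1$-Lipschitz function of $u$ deviates from its mean by more than $b$ with probability at most $2\e^{-nb^2}$~\cite{Ledoux}. Applying this to integrals of bounded Lipschitz functions against $\mu_n$, we obtain, for every weak neighborhood $\mathcal U$ of $\mu$,
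\begin{equation}\label{eq:conc}
\Prob(\mu_n\notin\mathcal U)\le\e^{-\beta n^2}.
\end{equation}

\subsection{Estimation of the generating function}
We now prove Lemmas~\ref{l:1} and~\ref{l:2}. For $v\in L^2(\mu)$, define
\begin{equation}\label{eq:A}
\mathcal A(v)=\int\Big(2+\frac{2(1-c)}{u^2}\Big)v^2\dd\mu+\frac12\iint W''[v]\dd\mu\dd\mu,\qquad
Q(v)=2\int g'v\dd\mu-\mathcal A(v),
\end{equation}
and let $Q=\sup_vQ(v)$. Appendix~\ref{app:A} shows that this supremum is unchanged when $v$ is restricted to $C_c^\infty(0,\infty)$.

\paragraph{The variance.}
We claim that, uniformly over admissible $\tau$,
\begin{equation}\label{eq:var}
\Var_\tau\bar T\le(Q+o(1))n^2,\qquad\text{and}\qquad\sigma^2d^2=(Q+o(1))n^2 .
\end{equation}
The Brascamp-Lieb inequality~\cite{BL} bounds $\Var_\tau\bar T$ by $\E_\tau[\nabla\bar T\cdot(H_\tau'')^{-1}\nabla\bar T]=n^2\E_\tau Q_n$, where
\[
Q_n=\max_v\Big\{2\int\bar g'v\dd\mu_n-\int\Big(2-\tau\bar g''+\frac{2(1-m/n)}{u^2}\Big)v^2\dd\mu_n-\frac12\iint_{u\ne u'}W''[v]\dd\mu_n\dd\mu_n\Big\}.
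\]
By \eqref{eq:gbar} and~\eqref{eq:conv},
\begin{equation}\label{eq:UI}
0\le Q_n\le C\Big(1+\int u^4\dd\mu_n\Big)^{3/4}.
\end{equation}
Put $\Lambda(\tau)=\ln\E\,\e^{\tau\bar T}$. Then $\Lambda''(\tau)=\Var_\tau\bar T\le Cn^2$, and $\Lambda'(0)=O(\zeta n^2)$ by \eqref{eq:Tmom}, \eqref{eq:gbar}, and~\eqref{eq:four}. Hence $\Lambda(\tau)=O(L^2)$. The same bound holds for $\Lambda(p\tau)$ with some fixed $p>1$. As $L^2=o(n^2)$, H\"older's inequality and~\eqref{eq:conc} show that $\Prob_\tau(\mu_n\notin\mathcal U)\to0$ uniformly.

Consider now deterministic configurations with $\mu_n\to\mu$ and bounded fourth moments, together with any admissible $\tau_n$. The maximizers $v_n$ are bounded in $L^2(\mu_n)$ by~\eqref{eq:conv}. Along a subsequence, $v_n\mu_n$ therefore converges weakly to $v\mu$ for some $v\in L^2(\mu)$. The linear term converges to $2\int g'v\dd\mu$, its tail being controlled by~\eqref{eq:gbar} and the fourth moment.

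Each quadratic term is the integral of a nonnegative quadratic form $q$, evaluated at $z=v_n(u)$ or $z=(v_n(u),v_n(u'))$. Use $q(z,z)\ge2q(z,\varphi)-q(\varphi,\varphi)$, where $\varphi$ is continuous and compactly supported away from the axes and the diagonal. The right side is affine in $z$, and its integral passes to the limit. Taking the supremum over $\varphi$ shows that the two quadratic terms together have lower limit at least $\mathcal A(v)$. Thus $\limsup Q_n\le Q$. By \eqref{eq:four} and~\eqref{eq:UI} the random variables $Q_n$ are uniformly integrable, and the first part of~\eqref{eq:var} follows. The same argument with $g$ in place of $\bar g$ and $\tau=0$ gives $\Var T\le(Q+o(1))n^2$.

For the reverse inequality, let $v\in C_c^\infty(0,\infty)$ and $Z=V\cdot\nabla H-\sum v'(u_i)$. Integration by parts gives
\[
\E Z=0,\qquad\E[TZ]=\E[V\cdot\nabla T],\qquad\E Z^2=\E\Big[V\cdot H''V+\sum_iv'(u_i)^2\Big].
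\]
For such $v$, the kernel $W''[v]$ is bounded and continuous on $[0,\infty)^2$. Therefore
\[
\Var T\ge2\E[TZ]-\E Z^2=(Q(v)+o(1))n^2 .
\]
Appendix~\ref{app:A} and~\eqref{eq:Tmom} complete the proof of~\eqref{eq:var}.

\paragraph{Real arguments.}
For $-RL\le r\le(1-\epsilon)L$, the value $\tau=r/(\sigma d)$ is admissible. Taylor's formula and~\eqref{eq:var} give $\Lambda(\tau)\le r^2/2+o(L^2)$. On the event $d\le\theta\le d+1$, all $u_i$ are at most $\sqrt m$, so \eqref{eq:T} and~\eqref{eq:gbar} give $\tau\bar T=rY+o(L^2)$ uniformly. This event has probability at least $\beta/n$ and is independent of $Y$. Hence
\begin{equation}\label{eq:real}
\ln M(r)\le r^2/2+o(L^2).
\end{equation}

\paragraph{Complex arguments.}
Let $t=r+\ii\xi$ be as in Lemma~\ref{l:1}. Fix $v\in C_c^\infty(0,\infty)$ and put $\eta=\xi/(\sigma d)=O(1/\ln m)$. Write
\[
S=\ln(\theta/n)-T_0/\theta,\qquad T_0=\sum_ix_i\ln(x_i/n)=T+\theta-d .
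\]
With principal logarithms, $\e^{-H+tY}$ is holomorphic where all $|\arg u_j|<\pi/8$. By Cauchy's theorem, we may replace each $u_j$ by $u_j+\ii\eta v(u_j)$ in the integral for $M(t)$.

Since $A_\pm$ and $v(u)/u$ are bounded, this multiplies the modulus of the density, Jacobian included, by
\[
\exp\big(\tfrac12\eta^2\,V\cdot H''V+O(|\eta|^3n^2+\eta^2n)\big).
\]
The increments of $\theta$ and $T_0$ are $O(|\eta|\theta)$, and that of $T_0-\theta$ is $\ii\eta V\cdot\nabla T+O(\eta^2\theta)$. The increment of $S$ is therefore
\[
-\ii\eta\,\theta^{-1}V\cdot\nabla T+O\big(\eta^2+|\eta T_0|/\theta\big),\qquad\text{where}\quad T_0/\theta=\ln(\theta/d)+\sigma Y+O(n^{-2}).
\]
These estimates hold for all configurations. They give
\begin{equation}\label{eq:shift}
|M(t)|\le\e^{o(L^2)}\,\E\exp\Big(rY+\frac{CL|Y|}{\ln m}+CL^2\Big|\ln\frac\theta d\Big|-\frac{\eta^2n^2}2\Psi\Big),
\end{equation}
where $\Psi=n^{-2}\big(2(d/\theta)V\cdot\nabla T-V\cdot H''V\big)$.

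The variable $\Psi$ is bounded. By~\eqref{eq:conc} and the gamma law of $\theta$, it lies within any fixed distance of $Q(v)$ outside an event of probability $\e^{-\beta n^2}$. The gamma law also gives $\E\exp(CL^2|\ln(\theta/d)|)=\e^{o(L^2)}$ for every $C$, because $L^2=o(d)$. Apply H\"older's inequality to~\eqref{eq:shift}, with an exponent $p$ close to $1$ on the two terms containing $Y$. By \eqref{eq:var} and~\eqref{eq:real},
\[
\ln|M(t)|\le\frac{pr^2}2-\frac{Q(v)}Q\,\frac{\xi^2}2+o(L^2).
\]
Letting $p\downarrow1$ and $Q(v)\uparrow Q$ proves Lemma~\ref{l:1}.

\paragraph{High frequencies.}
For Lemma~\ref{l:2} we need a deformation that moves $S$ in the same direction for every configuration. Put
\begin{equation}\label{eq:D}
w_j=\frac{x_j}{n+x_j},\qquad D=\sum_{j<k}\lambda_j\lambda_k(w_j-w_k)\ln\frac{x_j}{x_k}.
\end{equation}
Every term of $D$ is nonnegative. For small real $b$, replace $x_j$ in~\eqref{eq:un} by $\tilde x_j=x_j(1+\ii bw_j)$. This is permitted because, for fixed $m$, the entropy is bounded and holomorphic where all $|\arg x_j|<\pi/4$. The real parts are unchanged and $x^2/(n+x)$ is $1$-Lipschitz. Hence the modulus of the density, Jacobian included, grows by a factor of at most $\e^{Cb^2n^2}$.

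With tildes denoting deformed quantities, differentiation gives
\[
\frac{\mathrm d\tilde S}{\mathrm db}=-\ii\sum_{j<k}\tilde\lambda_j\tilde\lambda_k\,\frac{w_j-w_k}{(1+\ii bw_j)(1+\ii bw_k)}\,(\ln\tilde x_j-\ln\tilde x_k).
\]
Since $|w_j-w_k|\le|\ln(x_j/x_k)|$, each summand is $1+O(b)$ times its value at $b=0$. Thus $\tilde S=S-\ii bD+O(b^2D)$. Choose $b=\operatorname{sgn}(\xi)/\ln m$ and note that $L\sigma\ln m=\sigma^2d<\frac12$. We obtain
\begin{equation}\label{eq:mono}
|M(r+\ii\xi)|\le\e^{CL^2}\,\E\,\e^{rY-L|\xi|D}\qquad\text{whenever }|r|\le|\xi|.
\end{equation}
Appendix~\ref{app:B} provides a constant $\beta_0>0$ such that, for fixed $\eta\in(0,\frac14)$ and all $\gamma\in(0,1]$,
\begin{align}
\Prob(D\le\gamma)&\le\e^{Cn^2}\gamma^{\beta_0n^2},\label{eq:sb1}\\
\Prob\big(D\le\gamma,\ S\le(1-\eta)\ln m\big)&\le\e^{Cn^2\ln n}\gamma^{(1-3\eta)d}.\label{eq:sb2}
\end{align}
With $\rho=|\xi|/L\ge1$ and $\gamma=\rho^{-1/2}$, the bounds \eqref{eq:mono} and~\eqref{eq:sb1} give
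\[
|M(\ii\xi)|\le\e^{CL^2}\big(\e^{-L^2\sqrt\rho}+\e^{Cn^2}\rho^{-\beta_0n^2/2}\big).
\]
This proves Lemma~\ref{l:2}(a).

For part (b), Cauchy's estimate and Stirling's bound give
\[
|\hat a_k|\le2k^{1/4}\max_{r^2+\xi^2=k}\e^{-r^2}|M(r+\ii\xi)| .
\]
Here $k$ exceeds every fixed power of $n$. If $|r|>|\xi|$, the quantity maximized is at most $\e^{-r^2+2|r|\sqrt N}\le\e^{-k/4}$. Otherwise we use~\eqref{eq:mono} and $\e^{-r^2+rY}\le\e^{Y^2/4}$. Note that $Y^2/4\le\eta^2N$ when $S>(1-\eta)\ln m$. Splitting the expectation at $D=k^{-(1-\eta)/2}$ gives the bound
\[
\e^{o(N)}\Big(\e^{N-k^{\eta/2}}+\e^Nk^{-(1-4\eta)d/2}+\e^{\eta^2N}k^{-\beta_0n^2/4}\Big).
\]
Since $\e^N\le k^{d/(2+2\epsilon)}$, a sufficiently small $\eta$ proves Lemma~\ref{l:2}(b).

\subsection{Construction of rare states}
We prove Lemma~\ref{l:3}. Apply~\eqref{eq:two} to $G(Lz)$, using Lemma~\ref{l:1} and $G(0)=1$. The maximum of $G(Lz)$ on any closed subinterval of $(0,1)$ is then at least $\e^{-o(L^2)}$. Since $M$ increases on $[0,\infty)$, it follows that $L^{-2}\ln M(zL)\to z^2/2$ for $0<z<1$. By Chernoff's bound, $Y/L$ tends to $z$ in probability under the measure tilted by $\e^{zLY}$. Undoing the tilt gives
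\begin{equation}\label{eq:gauss}
\Prob(|Y-zL|\le\eta L)\ge\exp\big(-(z^2/2+o(1))L^2\big),\qquad0<z<1,\quad\eta>0.
\end{equation}

Let primes refer to the dimensions $(m-1,n-1)$, which have the same $\alpha$. Then $\kappa_1'=\kappa_1+O(1/n)$, $\sigma'\sim\sigma$, $d'\sim d$, and $L'\sim L$. The density~\eqref{eq:un} is the primed density of $x_2,\dots,x_m$ multiplied by
\begin{equation}\label{eq:spike}
\frac{Z_{m-1}}{Z_m}\,x_1^\alpha\e^{-x_1}\prod_{j\ge2}\frac{(x_1-x_j)^2}{x_1+x_j}.
\end{equation}
Let $\beta L^2\le b\le d$. Require that $d'\le\theta'\le d'+1$, and that $x_1\in[b,b+1]$ be at distance at least $1/(4m)$ from every other $x_j$. The allowed values of $x_1$ have measure at least $\frac12$, and \eqref{eq:spike} is at least $\e^{-b-Cn\ln n}$ on them. Since $\theta'$ is independent of $S'$, these requirements can be added to any event concerning $S'$ at the cost of a factor $\e^{-b-Cn\ln n}$.

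Put $p=x_1/\theta\sim b/(b+d)$. Then $S=(1-p)S'-p\ln p-(1-p)\ln(1-p)$. As $p\ge\beta/\ln^2m$, this gives
\begin{equation}\label{eq:YY}
Y=(1-p)\frac{\sigma'}{\sigma}Y'+(1+o(1))\frac{p\ln m}{\sigma}.
\end{equation}
For part (a), take $b=(y-z)L^2$ and apply~\eqref{eq:gauss} to $Y'$ with $\eta/2$. By~\eqref{eq:YY}, the event $|Y-yL|\le\eta L$ has probability at least $\exp(-(z^2/2+y-z+o(1))L^2)$. Now let $z\uparrow1$.

For part (b), take $b=3Ly\le d$ and the event $Y'\ge-2$, whose probability is at least $\frac34$. Then \eqref{eq:YY} gives $Y\ge(1-o(1))b/(2L)\ge y$, and $n\ln n=o(Ly)$.

For part (c), put $h=\delta/n^3$. Require $x_1/n\in[1,2]$ and $x_j/n\in[h,2h]$ for $j\ge2$. Then $S\le Cmh\ln(1/h)\le\sigma\delta$. The normalizing constant for the variables $x_j/n$ is at most $\pi^{m/2}$, as shown in Appendix~\ref{app:B}. Rescaling the last $m-1$ variables to $[1,2]$ produces the factor $h^{d'}\ge h^d$. The remaining integral over $[1,2]^m$ is at least $\e^{-Cn^2}$ by Jensen's inequality. This proves Lemma~\ref{l:3}.

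\subsection{Derivation of the two exponents}\label{sec:exp}
By Lemma~\ref{l:1}, there are $\epsilon_n\to0$ with $\epsilon_n\ge1/L$ such that $|G(t)|\le\e^{\epsilon_nL^2}$ for $|t|\le L/\epsilon_n$ and $\re t\le L_1=(1-\epsilon_n)L$. In particular,
\begin{equation}\label{eq:ak}
|a_k|\le\e^{\epsilon_nL^2}L_1^{-k}\qquad\text{for all }k.
\end{equation}
Write $P_K(t)=\sum_{k\le K}a_kt^k$ and $R_K=G-P_K$. For $K=O(L^2)$ and fixed $R$,
\begin{align}
|P_K(t)|&\le\e^{o(L^2)}\max\{1,|t/L|^K\}&&\text{for all }t,\label{eq:PK}\\
|R_K(t)|&\le\e^{o(L^2)}|t/L|^{K+1}&&\text{for }|t|\le RL,\ \re t\le L_1.\label{eq:RK}
\end{align}
To obtain~\eqref{eq:RK}, sum~\eqref{eq:ak} when $|t|\le(1-\epsilon_n)L_1$, and use $|R_K|\le|G|+|P_K|$ otherwise.

\paragraph{Absence of gaps.}
A long run of small coefficients could make one truncation unusually accurate, as in Ostrowski's overconvergence of power series. We exclude this by showing that, for fixed $0<\delta<s$,
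\begin{equation}\label{eq:gap}
\max_{K_-<k\le K_+}|a_k|L^k\ge\e^{-o(L^2)},\qquad K_\pm=\lfloor(s\pm\delta)L^2\rfloor.
\end{equation}
Suppose instead that the maximum is at most $\e^{-\gamma L^2}$ along a subsequence, with $\gamma>0$. Put $A=2s+1$ and
\[
\mathcal I=\E\exp\Big(LY-\frac{(Y-(1+s)L)^2}{2A}\Big).
\]
Lemma~\ref{l:3}(a) with $y=1+s$ and arbitrarily small $\eta$ gives $\mathcal I\ge\e^{L^2/2-o(L^2)}$. On the other hand, the Fourier representation of the Gaussian factor gives
\[
\mathcal I=\e^{L^2/2}L\sqrt{\frac A{2\pi}}\int G(Lz)\exp\Big(L^2\big[(s+1)(z-1)^2-s(z-1)\big]\Big)\,|\mathrm dz|
\]
along any vertical line. On the line $z=1+h+\ii\xi$ we have $\ln|z|\le h+(h^2+\xi^2)/2$. For $0\le s'\le2s$, the product of $|z|^{s'L^2}$ and the modulus of the exponential in the integrand is therefore at most
\[
\exp\big(L^2[(s'-s)h+Ch^2-\xi^2]\big).
\]

Split $G=P_{K_-}+(P_{K_+}-P_{K_-})+R_{K_+}$. Integrate the three parts along the lines $h=h_0$, $h=0$, and $h=-h_0$, respectively, with $h_0>0$ small and fixed. Up to factors $\e^{o(L^2)}$, the parts are bounded on their lines by
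\[
|z|^{(s-\delta)L^2},\qquad\e^{-\gamma L^2}|z|^{(s+\delta)L^2},\qquad|z|^{(s+\delta)L^2}\e^{\xi^2L^2/2}.
\]
The third bound follows from~\eqref{eq:RK} when $|z|\le2$. When $|z|>2$, it follows from~\eqref{eq:PK} and $|M(t)|\le M(\re t)$. Consequently,
\[
\mathcal I\le\e^{L^2/2+o(L^2)}\big(\e^{-(\delta h_0-Ch_0^2)L^2}+\e^{-\gamma L^2}\big).
\]
For small $h_0$ this contradicts the lower bound, and~\eqref{eq:gap} follows.

\paragraph{The Gram-Charlier exponent.}
Let $K/L^2\to s$. The Fourier transform of $F-F_K$ has modulus $\e^{-\xi^2/2}|R_K(\ii\xi)|/|\xi|$. Use~\eqref{eq:RK} for $|\xi|\le RL$, and Lemma~\ref{l:2}(a) together with~\eqref{eq:PK} for $|\xi|>RL$. For large fixed $R$, Fourier inversion gives
\[
\Delta_K\le\e^{o(L^2)}\int\e^{-\xi^2/2}|\xi/L|^K\dd\xi+R^{-L^2}\le\e^{(J(s)+o(1))L^2}.
\]

For the lower bound, consider $\chi_n(z)=R_K(Lz)/z^{K+1}$ on $\Omega=\{|z|<\sqrt s+2,\ \re z<\frac34\}$. It is bounded by $\e^{o(L^2)}$. Apply~\eqref{eq:gap} to a window just above $K$, of arbitrarily small relative width. Cauchy's estimate then gives $\max_{|z|=1/2}|\chi_n|\ge\e^{-o(L^2)}$. By~\eqref{eq:two}, for each small $\delta>0$ there is $\xi$ with $\sqrt s\le\xi/L\le\sqrt s+\delta$ and $|\chi_n(\ii\xi/L)|\ge\e^{-o(L^2)}$. Hence
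\[
\|F-F_K\|_1\ge\e^{-\xi^2/2}|R_K(\ii\xi)|/\xi\ge\e^{(J(s)-C\delta-o(1))L^2}.
\]
We have $|Y|<n^2$. By~\eqref{eq:ak} and Cram\'er's inequality, the range $|x|>n^2$ contributes at most $\e^{-n^4/5}$ to this norm. Thus $\|F-F_K\|_1\le2n^2\Delta_K+\e^{-n^4/5}$, and~\eqref{eq:J} follows.

\paragraph{The optimal exponent.}
Let $U=\Phi-F$, and let $e_k(x)=\pi^{-1/4}h_k(\sqrt2x)\e^{-x^2/2}$ be the orthonormal Hermite functions. They satisfy $\|e_k\|_\infty\le2$. Since $\int x^2e_k^2=k+\frac12$, they also satisfy $\|e_k\|_1\le C\sqrt{k+1}$. The number $\Delta_K^*$ is the uniform distance from $U$ to the span of $e_0,\dots,e_{K-1}$. With $U_k=\int Ue_k$, it follows that
\begin{equation}\label{eq:sand}
\sup_{k\ge K}\frac{|U_k|}{C\sqrt{k+1}}\le\Delta_K^*\le2\sum_{k\ge K}|U_k|.
\end{equation}
We estimate $U_k$ through the Bargmann transform~\cite{Barg}
\begin{equation}
B(z)=\int U(x)\e^{-x^2/2+2xz-z^2}\dd x=\pi^{1/4}\sum_kU_k\frac{(\sqrt2z)^k}{\sqrt{k!}}.
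\end{equation}
Since $\int U(x)\e^{tx}\dd x=\e^{t^2/2}R_0(t)/t$, the Fourier representation of $\e^{-x^2/2}$ gives
\[
B(z)=\frac1{\sqrt{2\pi}}\int\frac{R_0(t)}t\,\e^{(t-z)^2}\,|\mathrm dt|
\]
along any vertical line. For $|z|\le RL$, choose $\re t=\min\{\re z,L_1\}$. Then $|R_0(t)/t|$ is at most $\e^{o(L^2)}$ for $|\im t|\le4RL$, and at most $\e^{o(L^2)+(\im t)^2/2}$ beyond that. Hence $|B(z)|\le\exp((\re z-L)_+^2+o(L^2))$. By Cauchy's estimate,
\begin{equation}\label{eq:Uk}
|U_k|\frac{(\sqrt2\rho L)^k}{\sqrt{k!}}\le\e^{((\rho-1)^2+o(1))L^2}
\end{equation}
for all $k$, locally uniformly in $\rho\ge1$. When $k/L^2\to s$, choose $\rho=(1+\sqrt{1+2s})/2$, the root of $2\rho(\rho-1)=s$. Since
\begin{equation}\label{eq:Jid}
\frac s2\ln\frac s{2\e}-s\ln\rho+(\rho-1)^2=J^*(s),
\end{equation}
we get $|U_k|\le\exp((J^*(s)+o(1))L^2)$, locally uniformly in $s>0$. Note that $J^*$ is decreasing, with derivative $-\operatorname{arsinh}(1/\sqrt{2s})$.

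For $k\ge s_1L^2$ with $s_1$ large, use instead the circle $|z|^2=k/2$. Writing $2z=x_0+\ii\xi_0$, we find
\[
|U_k|\le2k^{1/4}\max_{x_0^2+\xi_0^2=2k}\Big|\int U(x)\e^{-(x-x_0)^2/2+\ii\xi_0x}\dd x\Big|.
\]
If $|x_0|\ge\sqrt k$, the integral is at most $C\sup_{|x|\ge\sqrt k/2}|U(x)|+C\e^{-k/8}$, and~\eqref{eq:real} gives $|U(x)|\le2\e^{L^2-L|x|/2}$. Otherwise $|\xi_0|\ge\sqrt k$, and Parseval's identity gives the same bound with $U$ replaced by its Fourier transform. That transform has modulus $|M(\ii\xi)-\e^{-\xi^2/2}|/|\xi|\le2$ and is controlled by Lemma~\ref{l:2}(a). In both cases,
\[
|U_k|\le Ck^{1/4}(2L/\sqrt k)^{L^2}.
\]
The sum of these terms is at most $\e^{o(L^2)}(4/s_1)^{L^2/2}$. Taking $s_1$ large in~\eqref{eq:sand} proves the upper bound in~\eqref{eq:Js}.

For the lower bound, evaluate $B$ at $z=\rho L$ with $2\rho(\rho-1)=s$. Write $U(x)=\Prob(Y>x)-(1-\Phi(x))$. The second term contributes at most $\sqrt{2\pi}$ in modulus, because $1-\Phi(x)\le\e^{z^2/2-zx}$. In the first term, keep only $x$ near $yL$, where $y=2\rho-1>1$. Lemma~\ref{l:3}(a) gives
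\[
L^{-2}\ln B(\rho L)\ge\tfrac12-y-\tfrac12y^2+2\rho y-\rho^2-o(1)=(\rho-1)^2-o(1).
\]
Now apply~\eqref{eq:Uk} with $\rho\e^{\pm h}$ in place of $\rho$, noting that $(\rho\e^{\pm h}-1)^2=(\rho-1)^2\pm sh+O(h^2)$. For each fixed $\delta>0$, this shows that the terms with $|k/L^2-s|>\delta$ contribute an exponentially small fraction of $B(\rho L)$. By~\eqref{eq:Jid}, some $k$ with $|k/L^2-s|\le\delta$ must therefore satisfy
\[
|U_k|\ge\exp\big((J^*(s)-C\delta-o(1))L^2\big).
\]
Replace $s$ by $s+2\delta$ to ensure $k\ge K$, insert this in~\eqref{eq:sand}, and let $\delta\downarrow0$. This completes the proof of Proposition~\ref{p:1}.

\subsection{Divergence and eventual convergence}\label{sec:late}
\paragraph{Proof of Proposition~\ref{p:2}.}
First let $(161L)^2\le K\le K_1$, and let $k\in\{K-1,K\}$ be even. Then $40\sqrt k\le\ln m/(3\sigma)$, so Lemma~\ref{l:3}(b) gives $\Prob(Y\ge40\sqrt k)\ge\e^{-k}$. From the location of its zeros, $h_k$ is positive for $|y|\ge2\sqrt k$ and at least $20^k$ for $y\ge40\sqrt k$. For $|y|<2\sqrt k$, Cram\'er's inequality gives $|h_k(y)|\le2\e^k$. Hence
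\[
\hat a_k\ge(20/\e)^k-2\e^k\ge7^k .
\]
Integrate $\Phi-F_K$ against $e_{k-1}$. By degree and parity, only the $k$-th term of~\eqref{eq:FK} contributes, so
\[
\frac{\pi^{-1/4}\hat a_k}{\sqrt{k2^k}}=\int(\Phi-F_K)e_{k-1}\le C\sqrt k\,(1+\Delta_K).
\]
Thus $\Delta_K\ge2^K$ in this range.

The convergence~\eqref{eq:J} holds along every sequence, so it is uniform for $K/L^2$ in compact subsets of $(0,\infty)$. If $K/L^2\to0$, then $\Delta_K\ge\Delta^*_{\lceil sL^2\rceil}$ for every fixed $s>0$. Since $J^*(0+)=0$, this gives $\Delta_K\ge\e^{-o(L^2)}$. The assertions now follow, because $J$ has the unique minimum $J(1)=-\frac12$ and is positive on $(\e,\infty)$.

\paragraph{Proof of Proposition~\ref{p:3}.}
Note that $2N/d\sim2\ln^2m/(c(2-c))$. By Lemma~\ref{l:2}(b) and $\|h_k\phi\|_1\le1$, the series $\sum_k\hat a_kh_k\phi$ converges in $L^1$. Its Fourier transform is $M(\ii\xi)$, so its sum is the density of $Y$. Consequently,
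\begin{equation}\label{eq:rec}
\Delta_K\le\sum_{k>K}|\hat a_k|\le K^{-\beta n^2}\qquad\text{whenever }\ln K\ge2(1+\epsilon)N/d .
\end{equation}

For the converse, fix $\epsilon\in(0,\frac12)$ and put $K_0=\lceil\e^{2(1-2\epsilon)N/d}\rceil$. Suppose that $\Delta_K\le1$ for all $K\ge K_0$. Evaluating the Fourier transform of $h_j\phi$ at $\sqrt j$ gives $\|h_j\phi\|_1\ge j^{-1/4}/2$. Cram\'er's inequality gives $\|h_j\phi\|_1\le C\|h_j\phi\|_\infty^{1/2}$. Hence $\|h_j\phi\|_\infty\ge\beta j^{-1/2}$. Since $F_k-F_{k-1}=-\hat a_kk^{-1/2}h_{k-1}\phi$, our assumption implies
\begin{equation}\label{eq:poly}
|\hat a_k|\le Ck\qquad\text{for }k>K_0 .
\end{equation}

We contradict this with a test function at the endpoint $y_0=\kappa_1/\sigma$ of the support of $Y$, which corresponds to separable states. Put $\delta=\e^{-(1-\epsilon)N/d}$ and $\ell=\lceil n^2\ln m\rceil$. Let $\chi$ be smooth and supported in $[-2,2]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Define
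\[
\omega(y)=\sum_{j=0}^\ell(-1)^j\binom\ell j\chi\Big(\frac{y-y_0}\delta-2j\Big),\qquad\omega_k=\int\omega h_k\phi .
\]
The terms with $j\ge1$ vanish for $y\le y_0$. Lemma~\ref{l:3}(c) therefore gives
\begin{equation}\label{eq:test}
\sum_k\hat a_k\omega_k=\E\,\omega(Y)\ge\Prob(S\le\sigma\delta)\ge\e^{-(1-\epsilon)N-o(N)}.
\end{equation}

For $k\le K_0$, move the finite difference onto $h_k\phi$ and use $(\He_k\phi)^{(\ell)}=(-1)^\ell\He_{k+\ell}\phi$. This gives
\[
|\omega_k|\le\big(2\delta\sqrt{k+\ell}\big)^\ell\le\big(4\e^{-\epsilon N/d}\big)^\ell\le\e^{-3N}.
\]
As $|\hat a_k|\le2\e^N$, these indices contribute at most $\e^{-N}$ to~\eqref{eq:test}.

For $k>K_0$, use the operator $\mathcal L=y\partial_y-\partial_y^2$, which satisfies $\mathcal Lh_k=kh_k$. The function $\omega$ is supported in $[y_0-1,y_0+1]$, and $y_0^2/4\sim N$. By~\eqref{eq:poly} and the Cauchy-Schwarz inequality,
\[
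\sum_{k>K_0}|\hat a_k\omega_k|\le C\|\mathcal L^2\omega\|_{L^2(\phi)}\le C2^\ell\delta^{-4}y_0^2\,\e^{-(y_0-1)^2/4}=\e^{-N+o(N)}.
\]
This contradicts~\eqref{eq:test} for large $n$. Hence some $K\ge K_0$ has $\Delta_K>1$. Together with~\eqref{eq:rec}, and since $\epsilon$ is arbitrary, this proves Proposition~\ref{p:3}.

\appendix
\numberwithin{equation}{section}
\section{Approximation by Smooth Functions}\label{app:A}
We show that $C_c^\infty(0,\infty)$ is dense in the Hilbert space $\{v\in L^2(\mu):\mathcal A(v)<\infty\}$ with norm $\mathcal A^{1/2}$. We use only that $\mu$ is finite and satisfies~\eqref{eq:hol}. By~\eqref{eq:W}, the form $\mathcal A(v)$ is comparable to $\mathcal E(v)+\int v^2\varpi\dd\mu$, where
\[
\mathcal E(v)=\iint\Big(\frac{v(u)-v(u')}{u-u'}\Big)^2\dd\mu\dd\mu,\qquad
\varpi(u)=1+\frac{1-c}{u^2}+\int\frac{(u-u')^2}{(u+u')^4}\dd\mu(u').
\]
A closed subspace is weakly closed. At each step it is therefore enough to find approximations that converge in $L^2(\mu)$ and are bounded in $\mathcal A$.

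We first reduce to compact support. For a Lipschitz function $\chi$ with values in $[0,1]$,
\begin{equation}\label{eq:cut}
\mathcal E(\chi v)\le2\mathcal E(v)+2\int v^2k_\chi\dd\mu,\qquad k_\chi(u)=\int\Big(\frac{\chi(u)-\chi(u')}{u-u'}\Big)^2\dd\mu(u').
\end{equation}
Cutoffs with Lipschitz constant one remove a neighborhood of infinity.

Near zero, there are arbitrarily small $r$ with $\mu(0,r]\le4\mu(r,2r]$. Otherwise $\mu(0,2^{-j}r]\ge(4/5)^j\mu(0,r]>0$ for some $r$ and all $j$, contrary to~\eqref{eq:hol}. For such $r$, let $\chi$ rise linearly from $0$ at $r/8$ to $1$ at $r/4$. Pairs whose ratio is at least two satisfy $(u-u')^{-2}\le81(u-u')^2/(u+u')^4$, so they contribute at most $81\varpi(u)$ to $k_\chi(u)$. Every other contributing pair has $u,u'<r/2$. These contribute at most
\[
64\,\mu(0,r]/r^2\le256\,\mu(r,2r]/r^2\le C\varpi(u).
\]
Thus $k_\chi\le C\varpi$, and we may assume that $v$ has compact support in $(0,\infty)$.

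To smooth $v$, define for $h>0$
\[
\nu_u(\mathrm ds)=\frac1{Z(u)}\operatorname{sech}\Big(\frac{u-s}h\Big)\mu(\mathrm ds),\qquad v_h(u)=\int v\dd\nu_u,
\]
where $Z(u)$ makes $\nu_u$ a probability measure. The function $v_h$ is smooth. On an interval $I$ of length $h$ we have $Z\ge\mu(I)\operatorname{sech}1$. Summing over a partition into such intervals gives
\begin{equation}\label{eq:schur}
\sup_s\int\Big(1+\frac{|u-s|}h\Big)^2\operatorname{sech}\Big(\frac{u-s}h\Big)\frac{\dd\mu(u)}{Z(u)}\le C .
\end{equation}
By Jensen's inequality, the map $v\mapsto v_h$ is then uniformly bounded on $L^2(\mu)$, and it changes a Lipschitz function by $O(h)$ in that norm. Hence $v_h\to v$ in $L^2(\mu)$.

The density $\mathrm d\nu_{u'}/\mathrm d\nu_u$ lies between $\e^{-2|u-u'|/h}$ and $\e^{2|u-u'|/h}$, and
\[
v_h(u)-v_h(u')=\int\big(v-v_h(u')\big)\Big(1-\frac{\mathrm d\nu_{u'}}{\mathrm d\nu_u}\Big)\dd\nu_u .
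\]
Use this identity when $|u-u'|\le h$, and Jensen's inequality directly otherwise. In both cases,
\[
\Big(\frac{v_h(u)-v_h(u')}{u-u'}\Big)^2\le C\iint\Big(\frac{v(s)-v(s')}{h+|u-u'|}\Big)^2\nu_u(\mathrm ds)\,\nu_{u'}(\mathrm ds').
\]
Now $|s-s'|\le(h+|u-u'|)(1+|u-s|/h)(1+|u'-s'|/h)$. Two applications of~\eqref{eq:schur} give $\mathcal E(v_h)\le C\mathcal E(v)$. Finally, multiply $v_h$ by a fixed cutoff in $C_c^\infty(0,\infty)$ that equals one on the support of $v$. The products converge to $v$ in $L^2(\mu)$. They are bounded in $\mathcal A$, by~\eqref{eq:cut} and the local boundedness of $\varpi$.

\section{Probabilities of Clustered Spectra}\label{app:B}
We prove \eqref{eq:sb1} and~\eqref{eq:sb2}. Put $y_i=x_i/n$, so that $w_i=y_i/(1+y_i)$. We have
\[
\frac{(y_i-y_j)^2}{y_i+y_j}\le|y_i-y_j|=|w_i-w_j|(1+y_i)(1+y_j),\qquad(1+y)^{n-1}\e^{-ny}\le\e^{-y}.
\]
The unnormalized density of $y$ therefore satisfies
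\begin{equation}
\prod_{i<j}\frac{(y_i-y_j)^2}{y_i+y_j}\prod_iy_i^\alpha\e^{-ny_i}\le\prod_{i<j}|w_i-w_j|\prod_iw_i^{n-m}y_i^{-1/2}\e^{-y_i}.
\end{equation}
Its integral is at most $\pi^{m/2}$. It is at least $\e^{-Cn^2}$ by Jensen's inequality on $[1,2]^m$. A union bound over subsets gives, for $k\le m$ and $h>0$,
\begin{align}
\Prob(k\text{ of the }w_i\text{ lie in some interval of length }h)&\le\e^{Cn^2}h^{k(k-1)/2},\label{eq:c1}\\
\Prob(k\text{ of the }w_i\text{ are at most }h)&\le\e^{Cn^2}h^{k(k-1)/2+k(n-m)}.\label{eq:c2}
\end{align}
For fixed $\eta>0$ and all $\gamma\in(0,1]$, we also have
\begin{equation}\label{eq:c3}
\Prob(\theta>n^2\gamma^{-\eta})\le2^d\exp(-n^2\gamma^{-\eta}/2)\le\e^{Cn^2}\gamma^{n^2}.
\end{equation}

By~\eqref{eq:D},
\[
D\ge(n/\theta)^2\sum_{i<j}w_iw_j(w_i-w_j)^2 .
\]
Order the $w_i$ decreasingly, put $q=\lfloor m/4\rfloor$, and keep the pairs with $i\le q$ and $2q<j\le3q$. If $D\le\gamma$ and $\theta\le n^2\gamma^{-1/4}$, then $w_{3q}(w_q-w_{2q})\le C\gamma^{1/4}$. One of these two factors is at most $C\gamma^{1/8}$, so $q$ of the $w_i$ lie in an interval of that length. Now \eqref{eq:c1} and~\eqref{eq:c3} give~\eqref{eq:sb1}.

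If $S\le(1-\eta)\ln m$, the largest eigenvalue satisfies $\lambda_1\ge\e^{-S}\ge m^{\eta-1}$. Hence all but $2m^{1-\eta}$ indices have $y_i\le y_1/2$. For each such index, the term $(1,i)$ of $D$ gives
\[
D\ge\lambda_1\lambda_i\,\frac{y_1\ln2}{2(1+y_1)^2}=\frac{\lambda_1^2\,y_i\ln2}{2(1+y_1)^2}.
\]
If also $D\le\gamma$ and $\theta\le n^2\gamma^{-\eta}$, then $w_i\le y_i\le Cn^4\gamma^{1-2\eta}$ for all these indices. Apply~\eqref{eq:c2} with $k=m-\lceil2m^{1-\eta}\rceil$, for which the exponent of $h$ is $(1-o(1))d$. Together with~\eqref{eq:c3}, this gives~\eqref{eq:sb2}.

\begin{thebibliography}{99}
\bibitem{AS} Abramowitz, M., Stegun, I.A.: Handbook of Mathematical Functions. Dover (1965)
\bibitem{AGZ} Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)
\bibitem{Barg} Bargmann, V.: On a Hilbert space of analytic functions and an associated integral transform. Commun. Pure Appl. Math. 14, 187--214 (1961)
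\bibitem{BM} Blinnikov, S., Moessner, R.: Expansions for nearly Gaussian distributions. Astron. Astrophys. Suppl. Ser. 130, 193--205 (1998)
\bibitem{BL} Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389 (1976)
\bibitem{Cramer} Cram\'er, H.: Mathematical Methods of Statistics. Princeton University Press (1946)
\bibitem{Hall} Hall, M.J.W.: Random quantum correlations and density operator distributions. Phys. Lett. A 242, 123--129 (1998)
\bibitem{HW} Huang, Y., Wei, L.: Cumulant structures of entanglement entropy. arXiv:2502.05371 (2025)
\bibitem{HWC} Huang, Y., Wei, L., Collaku, B.: Kurtosis of von Neumann entanglement entropy. arXiv:2107.10978 (2021)
\bibitem{HWWF} Huang, Y., Wei, Linfeng, Wei, Lu, Forrester, P.J.: Difference equations of average entropies. arXiv:2608.27829 (2026)
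\bibitem{Joh} Johansson, K.: On random matrices from the compact classical groups. Ann. Math. 145, 519--545 (1997)
\bibitem{Ledoux} Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
\bibitem{NMV} Nadal, C., Majumdar, S.N., Vergassola, M.: Statistical distribution of quantum entanglement for a random bipartite state. J. Stat. Phys. 142, 403--438 (2011)
\bibitem{Ransford} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
\bibitem{SK} Sarkar, A., Kumar, S.: Bures-Hall ensemble: spectral densities and average entropies. J. Phys. A 52, 295203 (2019)
\bibitem{SJH} Sellentin, E., Jaffe, A.H., Heavens, A.F.: On the use of the Edgeworth expansion in cosmology I: how to foresee and evade its pitfalls. arXiv:1709.03452 (2017)
\bibitem{SZ} Sommers, H.-J., \.Zyczkowski, K.: Bures volume of the set of mixed quantum states. J. Phys. A 36, 10083--10100 (2003)
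\bibitem{Szego} Szeg\H{o}, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society (1975)
\bibitem{WeiA} Wei, L.: Proof of Sarkar-Kumar's conjectures on average entanglement entropies over the Bures-Hall ensemble. J. Phys. A 53, 235203 (2020)
\bibitem{WeiV} Wei, L.: Exact variance of von Neumann entanglement entropy over the Bures-Hall measure. Phys. Rev. E 102, 062128 (2020)
\bibitem{WeiS} Wei, L.: Skewness of von Neumann entanglement entropy. J. Phys. A 53, 075302 (2020)
\bibitem{WHW} Wei, Linfeng, Huang, Y., Wei, Lu: Skewness of von Neumann entropy over Bures-Hall random states. arXiv:2506.06663 (2025)
\bibitem{WHW26} Wei, Linfeng, Huang, Y., Wei, Lu: Spectral moments of Bures-Hall ensemble and applications to entanglement entropy. arXiv:2602.00955 (2026)
\end{thebibliography}

\end{document}
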